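# THE ERROR FLOOR OF LOCAL PAIRED UPDATES ON VERTEX DATA: SHARP RATES FOR SMOOTH SOLUTIONS ON RANDOM MESHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A paired finite-volume update conserves a volume-weighted total that vertex samples of an exact solution generally do not conserve. The known error floor from this mismatch uses one global invariant and disappears with open boundaries. We determine the floor for *local* updates, learned or otherwise. We consider smooth periodic solutions of symmetrizable conservation laws, time steps proportional to the mesh size $h$, and random meshes whose vertices and volumes are generated locally from independent variables. Let $k$ be the lowest degree of a volume moment that local remeshing can change, and suppose the solution excites that moment. In dimension $d$, the best one-step error at receptive radius $L$ has order $h^{k+1}L^{-d/2}$. For bounded radius and Lipschitz constant, the best mean rollout error over a fixed time has order $h^{k+1/2}$ for $d=1$, $h^{k+1}\sqrt{\log(1/h)}$ for $d=2$, and $h^{k+1}$ for $d\ge3$. The lower bounds survive open boundaries. We attain them on the periodic domain once the radius and Lipschitz constant exceed fixed thresholds. Voronoi and median-dual volumes on perturbed lattices have $k=2$, so third-order mean convergence is possible in this class exactly when $d\ge3$.

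## 1 INTRODUCTION

Conservative neural solvers make neighboring cells exchange equal and opposite amounts. This pairing is exactly right for cell averages. Data on irregular meshes, however, often consist of vertex values. The authors of FV-GNO (Anonymous, 2027) meet this difficulty in their Euler experiment, where forced pairing raises the error from 0.130 to 0.647. Their Theorem A.4 gives an error floor for incompatible volumes: the distance of the target increment from the conserved hyperplane. They show that unrestricted fluxes attain it, and note that their open-boundary experiment lies outside its scope.

We ask how far this floor rises when fluxes are local. A graph network sees a bounded part of a new mesh. When that part creates a mismatch, distant faces cannot route it to a boundary or to a mismatch of opposite sign, because they do not know about it. During a rollout they can learn of it only through the predicted state, and whatever the state carries for this purpose counts as error. These restrictions determine the optimal rates.

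Our contributions are:

- **Lower bounds for nonlinear local updates.** For smooth solutions on locally generated random meshes, under an excitation condition, we bound the one-step error of all measurable paired updates and the mean rollout error of all uniformly Lipschitz ones. The bounds allow open boundaries. The one-step bound exceeds the global floor by a factor of at least order $(Lh)^{-d/2}$.
- **Matching constructions.** We attain the bounds for nonlinear symmetrizable systems on periodic domains. The rollout construction carries the conservation defect away by a discrete wave equation.
- **Rates for standard volumes.** On randomly perturbed planar lattices with dual-cell volumes, the optimal mean rollout error in the local Lipschitz class is $h^3\sqrt{\log(1/h)}$ for every smooth, initially unsteady solution. Unpaired local updates reach any order on the same data.

## 2 RELATED WORK

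**Conservative learned solvers.** Paired fluxes appear in graph solvers (Horie & Mitsume, 2024; Jiang et al., 2026), and Shaffer et al. (2026) prove error upper bounds for a learned meshfree flux model. The closest lower bound is Theorem A.4 of Anonymous (2027). We compare with it in Proposition 4.3.

**Point values and conservation.** Merriman (2003) explains why the Shu–Osher form does not extend to general nonuniform grids. Hicken & Zingg (2013) connect summation-by-parts weights with quadrature accuracy. Trask et al. (2020) obtain consistent paired operators from approximate volumes by solving global graph-Laplacian problems. Our bounds concern the solution error of arbitrary nonlinear updates whose coefficients are also constructed locally.

**Supraconvergence.** Irregular-mesh schemes can converge faster than their truncation error (Kreiss et al., 1986; Giles, 1989; Diskin & Thomas, 2010). For linear schemes on periodic meshes, Bakhvalov & Surnachev (2024) show that zero mean truncation error is necessary, and under further assumptions sufficient, for gaining one order. They also use remeshing arguments and the quadrature properties of median cells. We find the optimal gain on random meshes, which is less than a full order for $d\le2$.

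**Ideas we borrow.** The integer $k$ plays the role of half a hyperuniformity exponent. Moment preservation and volume weighting are established tools in that subject (Gabrielli et al., 2008; Klatt et al., 2025; Lotz & Klatt, 2026). Our dependence on dimension is that of random matching (Ajtai et al., 1984), and it arises through a negative Sobolev norm, as in Ambrosio et al. (2019). The proofs adapt the hypercube method of Assouad (1983), the convergence argument of Strang (1964), and hyperbolic cleaning (Dedner et al., 2002).

## 3 SETTING

### 3.1 EQUATION, MESH, AND VOLUMES

Let $u$ be a $C^\infty$ solution of

$$\partial_tu+\sum_{a=1}^d\partial_aF_a(u)=0\tag{1}$$

on the unit torus for $0\le t\le T$, with values in a compact set $\mathcal U$. Near $\mathcal U$, assume that $F$ is smooth and that a smooth positive definite matrix $H$ makes each $HF_a'$ symmetric. This covers scalar laws, and flat shallow water and Euler away from vacuum.

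Put $h=1/N$ and $\tau=\lambda h$, with $\lambda>0$ fixed. We measure positions in mesh units on $\mathbb R^d/N\mathbb Z^d$, using the maximum norm. Write $\Lambda=\mathbb Z^d/N\mathbb Z^d$ and $\Box_y=y+[0,1)^d$.

A **mesh ensemble** starts from independent, identically distributed marks $(\omega_y)$, such as vertex displacements and choices of diagonals. The vertices $x_i\in\Box_y$, relative to $y$, and their volumes $v_i$ are a fixed measurable function of the marks within distance $r$ of $y$. Each cube contains between $1$ and $C_0$ vertices, and $C_0^{-1}\le v_i\le C_0$. Set $\mu=\sum_iv_i\delta_{x_i}$.

Let $\Delta$ be the change in $\mu$ when $\omega_0$ is resampled. It is a signed measure of bounded support, which we regard as living on $\mathbb R^d$. We assume it is not almost surely zero.

**Definition 3.1** (Moment order and excitation). The *moment order* $k$ is the least degree of a polynomial $P$ such that $\int P\,d\Delta\ne0$ with positive probability. The solution *excites* the ensemble at $x_*$ if this holds for some component of

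$$P_*(x)=\sum_{|\alpha|=k}\frac{\partial^\alpha\partial_tu(x_*,0)}{\alpha!}x^\alpha .$$

The order is finite because moments determine a finitely supported measure. For the volumes in Section 5, every solution with $\partial_tu(\cdot,0)\not\equiv0$ excites the ensemble somewhere.

### 3.2 LOCAL PAIRED UPDATES

Write $u^n(x)=u(hx,n\tau)$ and $u_i^n=u^n(x_i)$. Starting from $U^0_i=u^0_i$, a paired update is

$$\boxed{\,v_i(U_i^{n+1}-U_i^n)=\sum_jq^n_{ij}(U^n),\qquad q^n_{ij}=-q^n_{ji}.\,}\tag{2}$$

The class $\mathcal P(L)$ imposes two conditions:

1. $q^n_{ij}=0$ when $|x_i-x_j|>L$.
2. $q^n_{ij}$ is a measurable function of $x_i$, $x_j$, and the marks, vertices, volumes, and states within distance $L$ of $x_i$.

The subclass $\mathcal P(L,K)$ also requires

$$|q^n_{ij}(U)-q^n_{ij}(U')|\le K\max_{|x_l-x_i|\le L}|U_l-U'_l|.\tag{3}$$

The transfers absorb time steps, face measures, and any numerical flux. Thus (2) covers both interface-state and shared-flux decoders. In the lower bounds the transfer functions may depend on $N$, $n$, and the solution $u$ itself.

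We measure the error $e^n=U^n-u^n$ by

$$\|e\|^2=N^{-d}\sum_i|e_i|^2,\qquad \mathcal R_n=\Big(\frac1n\sum_{m=1}^n\|e^m\|^2\Big)^{1/2}.$$

Thus $\mathbb E\mathcal R_n$ is space–time RMSE averaged over meshes. We use the same normalized norm for fields on $\Lambda$.

In the **open-boundary variant**, all states outside a fixed physical neighborhood $O$ of $x_*$ are overwritten by exact values after each step. Mass can then enter and leave $O$ freely.

## 4 THEORETICAL ANALYSIS

Throughout, $N$ is sufficiently large. Constants may depend on the equation, $u$, $T$, $\lambda$, $O$, and the ensemble, but not on $N$, $n$, or the update. Lower bounds assume excitation. Upper bounds are for the periodic domain and for $N$ divisible by a fixed integer $b$. The constructed updates do not depend on the particular solution. Appendix A contains the proofs.

**The receptive field replaces the domain in the floor.**

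**Theorem 4.1** (Sharp one-step floor). *For $1\le L\le N$, every update in $\mathcal P(L)$ satisfies*

$$(\mathbb E\|e^1\|^2)^{1/2}\ge c\,h^{k+1}L^{-d/2}.$$

*This also holds with open boundaries when $L\le c'N$. Conversely, for $L_0\le L\le N$, some update in $\mathcal P(L)$ has $(\mathbb E\|e^1\|^2)^{1/2}\le Ch^{k+1}L^{-d/2}$. The constants $c,c',C,L_0$ are independent of $L$.*

When $k=0$, the error per unit time is at least of order $L^{-d/2}$, so no bounded-radius paired update is consistent.

**Rollouts obey a matching law.** A one-step bound does not decide convergence, since errors may cancel or be transported away. Define

$$G_1(n)=\sqrt n,\qquad G_2(n)=\sqrt{\log(n+1)},\qquad G_d(n)=1\quad(d\ge3).$$

**Theorem 4.2** (Sharp rollout floor). *Let $1\le n\le T/\tau$.*

*(a) For fixed $L,K$, every update in $\mathcal P(L,K)$ satisfies*

$$\mathbb E\mathcal R_n\ge c_{L,K}\,h^{k+1}G_d(n).$$

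*(b) For fixed $L$, every update in $\mathcal P(L)$ satisfies*

$$\operatorname*{ess\,sup}_\omega\mathcal R_n\ge c_L\,nh^{k+1}.$$

*Both bounds also hold with open boundaries.*

*(c) There are $L_0,K_0$, independent of $N$, and a time-independent update in $\mathcal P(L_0,K_0)$ such that, for all these $n$,*

$$(\mathbb E\|e^n\|^2)^{1/2}\le Ch^{k+1}G_d(n),\qquad \|e^n\|\le Cnh^{k+1}\quad\text{almost surely}.$$

Each local remeshing creates a persistent source of size $h^{k+1}$ per step. The update must store the resulting mass or carry it away. By (3), carrying it through distant faces also requires state error. The least combined cost is governed by a capacity estimate, which produces $G_d$. The update in (c) transports the defect by a wave equation whose variables are stored as small perturbations of vertex states. It has no memory beyond $U^n$.

**The floor comes from locality and pairing together.**

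**Proposition 4.3** (Removing either restriction).

*(a) The global floor of Anonymous (2027, Theorem A.4) for the increment $u^n-u^0$ is, in our norm,*

$$N^{-d/2}\Big|\sum_iv_i(u_i^n-u_i^0)\Big|\Big/\Big(\sum_iv_i^2\Big)^{1/2}.$$

*Its root mean square is at most $Cnh^{k+1+d/2}$.*

*(b) For every $p$, some unpaired update of bounded radius and Lipschitz constant has $\|e^n\|\le C_ph^p$ for $n\tau\le T$.*

At a fixed final time, the local Lipschitz floor therefore exceeds the global one by at least order $\sqrt{\log(1/h)}$ in the plane and $h^{1-d/2}$ for $d\ge3$.

**Scope.** The mesh is new at prediction time. A decoder that memorizes one mesh, or receives globally computed geometric features, lies outside $\mathcal P(L)$. Part (a) of Theorem 4.2 needs a Lipschitz bound uniform in $N$. The upper bounds are existence results and make no claim about training. Because we treat smooth solutions, the theorems do not quantify the FV-GNO Euler experiment, which contains shocks.

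## 5 STANDARD VOLUME RULES

A *perturbed lattice* has vertices $y+(\frac12,\dots,\frac12)+\omega_y$, with $\omega_y$ uniform in $[-\delta,\delta]^d$ for a small fixed $\delta>0$. It inherits the connectivity of a fixed $\mathbb Z^d$-periodic triangulation.

**Proposition 5.1** (Moment orders). *On a perturbed lattice:*

1. *The point estimate $v_i=(\text{Euclidean distance to the nearest other vertex})^d$ has $k=0$.*
2. *Equal volumes have $k=1$.*
3. *Median-dual and Voronoi volumes have $k=2$.*

*In each case, every solution with $\partial_tu(\cdot,0)\not\equiv0$ excites the ensemble.*

Table 1: Optimal rollout errors over a fixed time, up to constants, in $\mathcal P(L,K)$ with fixed $L\ge L_0$ and $K\ge K_0$. Meshes are periodic perturbed lattices, and the solution is smooth and initially unsteady.

| Volumes | Mean, $d=1$ | Mean, $d=2$ | Mean, $d\ge3$ | Worst mesh |
|---|---|---|---|---|
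| Point estimate | $h^{1/2}$ | $h\sqrt{\log(1/h)}$ | $h$ | $1$ |
| Equal | $h^{3/2}$ | $h^2\sqrt{\log(1/h)}$ | $h^2$ | $h$ |
| Median-dual or Voronoi | $h^{5/2}$ | $h^3\sqrt{\log(1/h)}$ | $h^3$ | $h^2$ |

**Calibrating the volumes changes the order.** Standard moment matching raises $k$ to any prescribed level by an arbitrarily small local relative change of equal or dual volumes (Appendix A.6). Theorem 4.2(c) then gives correspondingly high order with exact pairing. Local calibration of shared face coefficients stays within (2) and remains subject to the bounds.

## 6 CONCLUSION

For smooth vertex data on locally generated random meshes, the best rate of a local Lipschitz paired update is fixed by the dimension and by the first volume moment that remeshing can change, provided the solution excites it. Open boundaries and more expressive decoders within this class do not improve the rate. Changing the volumes does, which offers an alternative to giving up pairing.

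# A PROOFS

## A.1 INDEPENDENT LOCAL REMESHINGS

In A.1–A.2, balances refer to the exciting component. Let $\Omega_s=\{y\in\Lambda:|hy-x_*|\le s\}$. Fix a small $\rho<1/10$ and take $h\le\rho$. With open boundaries, require the cubes of $\Omega_{2\rho}$ to lie in $O$.

Let $Z$ be the points of $\Omega_\rho$ on a grid of fixed spacing at least $2r+1$, so that $|Z|\asymp N^d$. Draw the marks outside $Z$, two independent candidates $\omega_z^\pm$ for each $z\in Z$, and independent uniform signs $\epsilon_z$ selecting the candidates. For every fixed sign vector, the mesh has the ensemble law.

Let $\Delta_z$ be the measure $\mu$ at $\epsilon_z=1$ minus that at $\epsilon_z=-1$. By the spacing, it does not depend on the other signs. It is distributed as a translate of $\Delta$. Put

$$a_z^m=\frac12\int(u^m-u^0)\,d\Delta_z,\qquad A_z=\int P_*(x-z)\,d\Delta_z,\qquad \epsilon_z^*=\operatorname{sign}A_z,$$

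with $\operatorname{sign}0=1$.

**Lemma A.1** (A persistent local mismatch). *If $\rho$ is small enough and $m\tau\le\rho$, then*

$$\mathbb E|a_z^m|\ge\mathbb E[\epsilon_z^*a_z^m]\ge cmh^{k+1}\qquad(z\in Z).$$

*Proof.* Write $u^m(x)-u^0(x)=\int_0^{m\tau}\partial_tu(hx,t)\,dt$ and expand about $x=z$. Almost surely, $\Delta_z$ annihilates the terms of degree below $k$. Its support and total variation are bounded, so

$$a_z^m=\tfrac12\lambda mh^{k+1}\big(A_z+O(\rho)\big),\tag{4}$$

with a deterministic remainder bound. Excitation gives $\mathbb E|A_z|=\mathbb E|\int P_*\,d\Delta|>0$. Choose $\rho$ so that the remainder is at most half this number. □

For a fixed $m$, aggregate over cubes:

$$f_y=\sum_{x_i\in\Box_y}v_ie_i^m,\qquad g_y=\sum_{x_i\in\Box_y}v_i(u_i^m-u_i^0),\qquad Q_{yy'}=\sum_{l<m}\ \sum_{\substack{x_i\in\Box_y\\x_j\in\Box_{y'}}}q^l_{ij}(U^l).$$

These arrays have the same index set for all meshes. The array $Q$ is antisymmetric and vanishes for $|y-y'|>L+1$. Write $(\operatorname{div}Q)_y=\sum_{y'}Q_{yy'}$. On every cube that is not overwritten, summing (2) gives

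$$f+g=\operatorname{div}Q.\tag{5}$$

We use three facts about these arrays.

- $\sum_yf_y^2\le CN^d\|e^m\|^2$.
- Each $g_y$ depends on at most one sign. The coefficient of $\epsilon_z$ in $g$ is supported within distance $r$ of $z$ and has sum $a_z^m$.
- Information moves at most $L$ per step. Hence $Q_{yy'}$ can depend on $\epsilon_z$ only when both $y$ and $y'$ are within distance $\ell_m=(m+1)L+r+3$ of $z$.

## A.2 LOWER BOUNDS

*Proof of the lower bound in Theorem 4.1.* Take spacing $2r+1$ and $m=1$. With open boundaries, assume $\ell_1\le\rho N$. Sum (5) over $|y-z|\le\ell_1$. Internal transfers cancel, and the remaining ones do not depend on $\epsilon_z$. Writing $\mathbb E_\epsilon$ for the average over signs, we obtain

$$\sum_{|y-z|\le\ell_1}\mathbb E_\epsilon[\epsilon_zf_y]=-a_z^1.$$

Cauchy–Schwarz and Bessel's inequality for the orthonormal functions $\epsilon_z$ give

$$\sum_z(a_z^1)^2\le(2\ell_1+1)^d\sum_{y,z}\big(\mathbb E_\epsilon[\epsilon_zf_y]\big)^2\le CL^dN^d\,\mathbb E_\epsilon\|e^1\|^2.$$

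By Lemma A.1, the left side has expectation at least $cN^dh^{2k+2}$. □

For rollouts, let $n_0$ be the largest integer with $n_0\tau\le\rho$ and $2n_0\ell_1\le\rho N$. Then $n_0\asymp N$. For $n_0<n\le T/\tau$, we have $n\asymp n_0$ and $\mathcal R_n\ge(n_0/n)^{1/2}\mathcal R_{n_0}$. It therefore suffices to treat $n\le n_0$.

*Proof of Theorem 4.2(b).* Sum (5) over $\Omega_{2\rho}$. For $m\le n$ we have $\ell_m\le m\ell_1\le\rho N$, so no transfer across the boundary of this set depends on a sign. Hence

$$\sum_{y\in\Omega_{2\rho}}f_y+\sum_z\epsilon_za_z^m$$

is independent of $\epsilon$. Comparing $\epsilon^*$ with $-\epsilon^*$ gives

$$2\sum_z\epsilon_z^*a_z^m\le CN^d\big(\|e^m(\epsilon^*)\|+\|e^m(-\epsilon^*)\|\big).$$

After averaging over $m\le n$, the right side is at most $CN^d\max_\epsilon\mathcal R_n(\epsilon)$. There are finitely many sign vectors, and each yields the ensemble law. The maximum is therefore almost surely at most the essential supremum. Take expectations and apply Lemma A.1. □

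*Proof of Theorem 4.2(a).* Take spacing $2\ell_1+1$ and fix $m\le n$.

**1. Evaluate the transfers on exact data.** Define $Q^0$ as $Q$, with $u^l$ in place of $U^l$. No information now propagates between steps, so $Q^0$ has dependence radius $\ell_1$. Each entry of $\chi=g-\operatorname{div}Q^0$ then depends on at most one sign, and

$$\chi=\bar\chi+\sum_z\epsilon_z\chi^z.$$

Here $\bar\chi$ and $\chi^z$ do not depend on the signs, and $\chi^z$ is supported in $|y-z|\le\ell_1$. Antisymmetry of $Q^0$ gives $\sum_y\chi_y^z=a_z^m$.

**2. Control a negative norm by the rollout error.** For $\phi$ supported in $\Omega_{2\rho}$, set

$$[\phi]^2=\sum_y\phi_y^2+n^2\!\!\sum_{|y-y'|\le L+1}\!\!(\phi_y-\phi_{y'})^2,\qquad \|\chi\|_*=\sup_{[\phi]\le1}\sum_y\phi_y\chi_y.$$

The dual quantity is a Hilbert seminorm. By (5), $\chi=-f+\operatorname{div}(Q-Q^0)$ on $\Omega_{2\rho}$. By (3) and bounded overlap of the stencils,

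$$\Big(\sum_{y,y'}(Q-Q^0)_{yy'}^2\Big)^{1/2}\le CN^{d/2}\sum_{l<m}\|e^l\|\le CN^{d/2}n\mathcal R_n.$$

For antisymmetric $J$, we have $\sum_y\phi_y(\operatorname{div}J)_y=\frac12\sum_{y,y'}(\phi_y-\phi_{y'})J_{yy'}$. Consequently,

$$\|\chi\|_*\le CN^{d/2}\big(\|e^m\|+\mathcal R_n\big).\tag{6}$$

**3. Test each local source.** With $t=|y-z|/\ell_1$, set $\phi=1$ for $t\le1$. For $t>1$, set

$$\phi=\begin{cases}\min\{1,(2-t/n)_+\},&d=1,\\ \big(1-2\log t/\log(n+1)\big)_+,&d=2,\\ 0,&d\ge3.\end{cases}$$

The support lies in $\Omega_{2\rho}$ because $2n\ell_1\le\rho N$.

For $d=1$, both terms of $[\phi]^2$ are $O(n)$. For $d=2$, the first is $O(n)$. The differences are at most $C/((1+t)\log(n+1))$ and vanish for $t>\sqrt{n+1}+1$, so the second term is $O(n^2/\log(n+1))$. For $d\ge3$, the total is $O(n^2)$.

Thus $[\phi]\le Cn/G_d(n)$. Since $\phi=1$ on the support of $\chi^z$,

$$\|\chi^z\|_*\ge c|a_z^m|\,G_d(n)/n.\tag{7}$$

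**4. Average over signs.** A Rademacher sum $Y$ in a Hilbert space satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Hölder's inequality then gives $\mathbb E\|Y\|\ge3^{-1/2}(\mathbb E\|Y\|^2)^{1/2}$. By symmetry, adding a fixed vector cannot decrease $\mathbb E\|Y\|$. Therefore

$$\mathbb E_\epsilon\|\chi\|_*\ge3^{-1/2}\Big(\sum_z\|\chi^z\|_*^2\Big)^{1/2}\ge(3|Z|)^{-1/2}\sum_z\|\chi^z\|_*.$$

Together with (6), (7), and Lemma A.1, this yields

$$\mathbb E\|e^m\|+\mathbb E\mathcal R_n\ge c\,\frac mn\,h^{k+1}G_d(n).$$

Average over $m\le n$ and use $n^{-1}\sum_m\|e^m\|\le\mathcal R_n$. □

## A.3 A HIGH-ORDER LATTICE SCHEME

Call a map *local* if its dependence radius, in both inputs and marks, and its Lipschitz constant are bounded independently of $N$. A *local divergence* is $\operatorname{div}J$ with $J$ local, antisymmetric, and of bounded range.

A local linear map $B$ on lattice fields with zero column sums is a local divergence, through

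$$J_{yy'}(W)=B_{yy'}W_{y'}-B_{y'y}W_y.\tag{8}$$

Let $\bar u^n$ denote the restriction of $u^n$ to $\Lambda$. The next lemma is a version of Strang's argument, included for completeness.

**Lemma A.2** (Lattice evolution). *Let $p\equiv3\pmod4$ and $p>1+d/2$. For $\lambda\le\lambda_0(p,d,F,\mathcal U)$, there is a map $S$, independent of $u$, such that $S-\mathrm{id}$ is a local divergence. If $\|W^0-\bar u^0\|=O(h^p)$, its iterates satisfy $\|W^n-\bar u^n\|=O(h^p)$ for $n\tau\le T$.*

*Proof.* **1. Definition.** Cut $F$ off smoothly outside a neighborhood of $\mathcal U$. Let $D_a$ be antisymmetric central differences of order at least $p$, and put $A(W)=-\sum_aD_aF_a(W)$. Define

$$W_{(0)}(s)=W,\qquad W_{(j+1)}(s)=W+\int_0^sA(W_{(j)}(s'))\,ds',\qquad S(W)=W_{(p)}(\lambda).$$

By (8) applied to each $D_a$, the map $S-\mathrm{id}$ is a local divergence.

**2. Consistency.** Regard $D_a$ as acting on functions on the unit torus through shifts by multiples of $h$. It maps $C^{l+1}$ to $C^l$ with norm $O(h)$. The function $\tilde u(s)=u(\cdot,n\tau+hs)$ satisfies $\tilde u'=A(\tilde u)+O(h^{p+1})$ in every $C^l$. Starting from $W=\tilde u(0)$, induction on $j\le p$ gives $W_{(j)}-\tilde u=O(h^{j+1})$ in every $C^l$. Hence $S(\bar u^n)=\bar u^{n+1}+O(h^{p+1})$.

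**3. Stability.** Suppose $\|W-\bar u^n\|_\infty\le h$. All iterates $W_{(j)}$ are then within $O(h)$ of $\bar u^n$. In the $\ell^2$ operator norm,

$$S'(W)=E_p(\lambda B)+O(h),\qquad B=-\sum_aD_aF_a'(\bar u^n),\qquad E_p(x)=\sum_{j\le p}\frac{x^j}{j!}.$$

Commuting $D_a$ with a smooth coefficient costs $O(h)$. So $B$ is within $O(h)$ of a bounded skew-adjoint operator for the inner product weighted by $H(\bar u^n)$. Since $p\equiv3\pmod4$,

$$|E_p(it)|^2=1-\frac{2t^{p+1}}{(p+1)!}+O(t^{p+2})\le1$$

for small real $t$. For small $\lambda$, the spectral theorem gives $\|S'(W)\|\le1+Ch$ in the weighted norm. That norm changes by a factor $1+O(h)$ per step.

**4. Convergence.** The weighted errors satisfy $\varepsilon_{n+1}\le(1+Ch)\varepsilon_n+Ch^{p+1}$ while the maximum error is at most $h$. This gives $\varepsilon_n\le Ch^p$. The maximum error is then at most $Ch^{p-d/2}\le h$, which closes the induction. □

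## A.4 LOCALIZING THE CONSERVATION DEFECT

Choose $p\equiv3\pmod4$ with $p\ge k+2+d/2$. Group the cubes and marks into blocks of a large fixed side $b$, and rescale the blocks to unit cubes. This replaces $(N,h,\lambda)$ by $(N/b,bh,\lambda/b)$ and changes norms by constants. We keep the same notation and may now assume the following.

- $\lambda\le\lambda_0$.
- Resampling a block mark preserves all moments of degree below $k$, because it is a finite sequence of the original resamplings.
- Each cube contains $(p+1)^d$ *fitting vertices*, on which interpolation by polynomials of degree at most $p$ in each variable is uniformly stable. It also contains $d+1$ other *storage vertices* $i_0,\dots,i_d$.

For the last property, fix an interior tensor grid and $d+1$ further interior points of the unit cube. Each has a vertex within distance $1/b$. For large $b$, these vertices are distinct and the Vandermonde matrix stays uniformly invertible.

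For a lattice field $W$, let $\mathcal IW$ on $\Box_y$ be its tensor interpolant at $y+\{0,\dots,p\}^d$. Define the cube masses

$$(\mathcal MW)_y=\int_{\Box_y}\mathcal IW\,d\mu.$$

Write $\nabla_a$ for the forward difference and $\nabla_a^*$ for its adjoint.

**Lemma A.3** (Normal form of the defect). *There are a constant $\bar w$ and bounded mean-zero random fields $\eta_\alpha$, $|\alpha|=k$, each depending only on marks within a bounded distance, such that almost surely*

$$\mathcal M-\bar w\,\mathrm{id}-\sum_{|\alpha|=k}\eta_\alpha\nabla^\alpha\tag{9}$$

*is a local divergence.*

*Proof.* **1. Column sums.** The column sums of $\mathcal M$ are $w_y=\int\mathcal I\mathbf 1_{\{y\}}\,d\mu$. They are bounded local functions of the marks, with a common mean $\bar w$.

Resampling $\omega_z$ changes $w$ only near $z$. Interpolation reproduces polynomials $P$ of degree below $k$. So, in local coordinates, this change pairs with $P$ to give $\int P\,d\Delta_z=0$.

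**2. Martingale decomposition.** Order the marks and set

$$\zeta^z=\mathbb E[w\mid\omega_{\le z}]-\mathbb E[w\mid\omega_{<z}].$$

Then $w-\bar w=\sum_z\zeta^z$. Each $\zeta^z$ is the conditional expectation, given $\omega_{\le z}$, of the change caused by resampling $\omega_z$. It is therefore bounded, has mean zero, is supported near $z$, depends only on nearby marks, and annihilates polynomials of degree below $k$.

**3. Taking primitives.** Translate the support of $\zeta^z$ into a fixed box $\{0,\dots,R\}^d$. The polynomial $\sum_y\zeta_y^zX^y$ vanishes to order $k$ at $X=(1,\dots,1)$. Grouping its Taylor terms by a fixed rule writes it as

$$\sum_{|\alpha|=k}(X-1)^\alpha\theta_\alpha^z(X),$$

where the coefficients of $\theta_\alpha^z$ lie in the same box and are linear in $\zeta^z$.

Multiplication by $X_a-1$ corresponds to $\nabla_a^*$. Translate back and put $\eta_\alpha=\sum_z\theta_\alpha^z$. These fields have the stated properties, and $w=\bar w+\sum_\alpha(\nabla^*)^\alpha\eta_\alpha$. Thus (9) has zero column sums, and (8) applies. □

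Define the *defect*

$$s(W)=\sum_{|\alpha|=k}\eta_\alpha\nabla^\alpha(S(W)-W).$$

Lemmas A.2 and A.3 show that

$$\mathcal M(S(W)-W)-s(W)\quad\text{is a local divergence.}\tag{10}$$

## A.5 ATTAINING THE FLOORS

*Proof of Theorem 4.2(c).* All linear operations below act componentwise.

**1. Store auxiliary fields in the state.** Let $X=(W,\beta,\pi_1,\dots,\pi_d)$ consist of lattice fields. Define the encoder $\mathsf E$ on each cube by

$$(\mathsf EX)_i=(\mathcal IW)(x_i)+c_i/v_i,$$

where $c_{i_a}=\pi_a$ for $1\le a\le d$, $c_{i_0}=\beta-\sum_a\pi_a$, and all other $c_i$ vanish. The cube masses of $\mathsf EX$ are $\mathcal MW+\beta$.

The decoder $\mathsf D$ interpolates the fitting values in $\Box_y$ by a polynomial $P_y$. It sets $W_y=P_y(y)$ and recovers $\beta,\pi$ from $c_i=v_i(U_i-P_y(x_i))$ at the storage vertices. Both maps are local and linear, and $\mathsf D\mathsf E=\mathrm{id}$.

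**2. Radiate the defect.** With $\gamma=1/(2\sqrt d)$, define $\Psi(X)=(W',\beta',\pi')$ by

$$W'=S(W),\qquad \pi'=\pi-\gamma\nabla\beta,\qquad \beta'=\beta+\gamma\sum_a\nabla_a^*\pi'_a-s(W).\tag{11}$$

The vertex update is

$$U'=U+\mathsf E\big(\Psi(\mathsf DU)-\mathsf DU\big).\tag{12}$$

**3. Verify pairing.** By (10) and (11), the cube-mass increment in (12) is a local divergence $\operatorname{div}J$, for every input $U$.

Use $i_0(y)$ as a hub for $\Box_y$. Between hubs, take the transfers $J_{yy'}$. For every other vertex of $\Box_y$, take $q_{i,i_0(y)}=v_i(U_i'-U_i)$, with the opposite value in the reverse direction. Each non-hub vertex receives its increment, and each hub receives the rest of its cube's increment.

These formulas define an update in $\mathcal P(L_0,K_0)$ on every mesh. It agrees with (12) almost surely.

**4. Reduce to the auxiliary fields.** The decoded states $X^n=\mathsf DU^n$ satisfy $X^{n+1}=\Psi(X^n)$, and $U^n=\mathsf EX^n+u^0-\mathsf EX^0$. Interpolation gives $X^0=(\bar u^0,0,0)+O(h^{p+1})$ and $u^0-\mathsf EX^0=O(h^{p+1})$. By Lemma A.2,

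$$\|e^n\|\le Ch^p+C\|(\beta^n,\pi^n)\|.\tag{13}$$

The same lemma gives, in $\|\cdot\|$,

$$s(W^m)=\sum_\alpha\eta_\alpha\Gamma_\alpha^m+O(h^p),\qquad \Gamma_\alpha^m=\nabla^\alpha(\bar u^{m+1}-\bar u^m).\tag{14}$$

The fields $\Gamma_\alpha^m$ are deterministic and $O(h^{k+1})$. Their successive differences are $O(h^{k+2})$. Setting $\Gamma_\alpha^{-1}=0$, we get

$$\sum_{l<n}\|\Gamma_\alpha^l-\Gamma_\alpha^{l-1}\|_\infty\le Ch^{k+1}.\tag{15}$$

**5. Bound the wave propagator.** Let $\mathcal T$ be the map on $(\beta,\pi)$ in (11) with $s=0$. At frequency $\xi\in(-\pi,\pi]^d$, let $\sigma=(e^{i\xi_a}-1)_a$ and $\kappa=\gamma|\sigma|_2$. Then $c|\xi|\le\kappa\le1$.

At $\xi=0$, the map is the identity. Otherwise, the part of $\hat\pi$ orthogonal to $\sigma$ is unchanged. Write the remaining part as $-\nu\sigma/|\sigma|_2$. On $(\hat\beta,\nu)$, the map is

$$M_\kappa=\begin{pmatrix}1-\kappa^2&-\kappa\\ \kappa&1\end{pmatrix}.$$

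This real matrix preserves the quadratic form $x_1^2+x_2^2+\kappa x_1x_2$, so $\|M_\kappa^j\|\le\sqrt3$. Also $\|(M_\kappa-I)^{-1}\|\le2/\kappa$. By summing the geometric series, the operator

$$\Sigma_mf=\sum_{j<m}\mathcal T^j(f,0)$$

has a Fourier multiplier of norm at most $C\min(m,|\xi|^{-1})$.

**6. Use independence.** Let $\Gamma$ be a deterministic field. Since $\eta_\alpha$ is bounded, centered, and of finite dependence range, every unitary Fourier coefficient of $\eta_\alpha\Gamma$ has second moment at most $C\|\Gamma\|_\infty^2$. For $m\le T/\tau$, Parseval's identity gives

$$\begin{aligned}\mathbb E\|\Sigma_m(\eta_\alpha\Gamma)\|^2&\le C\|\Gamma\|_\infty^2\Big(\frac{m^2}{N^d}+\int_{|\xi|\le\pi}\min(m,|\xi|^{-1})^2\,d\xi\Big)\\&\le C\|\Gamma\|_\infty^2\,G_d(m)^2.\end{aligned}\tag{16}$$

Here the first term is the zero mode, and the integral bounds the normalized sum over the other modes.

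Insert (14) in Duhamel's formula and sum by parts in time. The powers of $\mathcal T$ are bounded, so

$$(\beta^n,\pi^n)=-\sum_\alpha\sum_{l<n}\Sigma_{n-l}\big(\eta_\alpha(\Gamma_\alpha^l-\Gamma_\alpha^{l-1})\big)+O(nh^p).$$

We have $nh^p\le Ch^{k+1}$. Minkowski's inequality with (13), (15), and (16) proves the mean-square bound. Using $\|\Sigma_m\|\le\sqrt3\,m$ in place of (16) proves the almost sure bound. □

*Proof of the upper bound in Theorem 4.1.* Let $\mathcal A_\ell$ be the moving average over lattice boxes of side $\ell$. With $W$ decoded from $U$, set

$$U'=U+\mathsf E\big(S(W)-W,\,-\mathcal A_\ell s(W),\,0\big).$$

The cube-mass increment is (10) plus $(\mathrm{id}-\mathcal A_\ell)s(W)$. The last operator has zero column sums. So (8) and the hub construction give a paired update of radius at most $C_1\ell$ in the original units, where we may take $C_1\ge b$.

Finite-range dependence gives $\mathbb E\|\mathcal A_\ell(\eta_\alpha\Gamma_\alpha^0)\|^2\le C\ell^{-d}h^{2k+2}$. By (14),

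$$(\mathbb E\|e^1\|^2)^{1/2}\le C\big(h^{k+1}\ell^{-d/2}+h^p\big).$$

Take $\ell=\lfloor L/C_1\rfloor$. The term $h^p$ is absorbed because $p\ge k+1+d/2$ and $\ell\le1/h$. □

*Proof of Proposition 4.3.* For (a), the floor is comparable to $N^{-d}|Y|$, where $Y=\int(u^n-u^0)\,d\mu$. The Taylor expansion used for (4) shows that resampling any one mark changes $Y$ by at most $Cnh^{k+1}$. Orthogonality of martingale differences gives $\operatorname{Var}Y\le CN^dn^2h^{2k+2}$.

The measure $\mathbb E\mu$ is invariant under integer shifts, so $N^{-d}\mathbb EY$ is a weighted average of shifted trapezoidal rules. The integrand is smooth and periodic, with integral zero by (1). Hence $N^{-d}\mathbb EY$ decays faster than every power of $h$.

For (b), use $U'=U+\mathsf E(S(W)-W,0,0)$ with $p$ as large as required. The decoded $\beta,\pi$ keep their initial size $O(h^{p+1})$, and (13) gives the claim. □

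## A.6 MOMENTS OF STANDARD VOLUMES

*Proof of Proposition 5.1.* Choose a component of $\partial_tu(\cdot,0)$ that is not identically zero. It has mean zero on the torus, so it, its gradient, and its Laplacian are each nonzero somewhere.

All four volume rules are continuous in the displacements, whose law has full support. A moment therefore changes with positive probability as soon as one admissible single-vertex move changes it.

**1. Point estimates.** In the unperturbed lattice, move one vertex by a small $\varepsilon$ toward a neighbor. Those two volumes become $(1-\varepsilon)^d$, and the others stay equal to $1$. Thus $k=0$, and excitation holds wherever the chosen component is nonzero.

**2. Equal volumes.** The total is fixed, and every nonconstant linear moment changes under some move. Thus $k=1$, and excitation holds wherever the gradient is nonzero.

**3. Median-dual volumes.** Here $v_i$ is $1/(d+1)$ times the volume of the star of $x_i$. The sum $\sum_iv_iP(x_i)$ integrates the piecewise linear interpolant of $P$, so affine moments do not change.

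Move one vertex $x$. Its star is a fixed region, and each incident simplex has volume affine in $x$. As in Chen & Xu (2004), the varying part of the moment equals $vP(x)$ plus an affine function of $x$, with $v>0$ constant. This is nonconstant for every $P$ of degree two. Thus $k=2$, and excitation holds wherever the Hessian is nonzero.

**4. Voronoi volumes.** Let $X(x)$ be the vertex nearest to $x$, and put $\psi(x)=\frac12|x-X(x)|_2^2$. Then $X=x-\nabla\psi$ almost everywhere, and $\mu$ is the image of Lebesgue measure under $X$.

A single move changes $\psi$ by a compactly supported Lipschitz function $\varphi$. It changes $X$ by $-\nabla\varphi$ and $|X|_2^2$ by $-2x\cdot\nabla\varphi+2\varphi$. Integration by parts gives

$$\int d\Delta=0,\qquad\int x\,d\Delta=0,\qquad\int|x|_2^2\,d\Delta=(2d+2)\int\varphi.$$

On a large torus of even side, shift alternate lattice hyperplanes by $\pm\varepsilon$ along the first axis. The gaps become $1\pm2\varepsilon$. Since a gap contributes in proportion to its cube, $\int\psi$ strictly increases. Making this change one vertex at a time shows that some single move changes the $|x|_2^2$ moment. Thus $k=2$.

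The quadratic forms whose moments never change form a linear space invariant under coordinate permutations and reflections. Averaging a form with nonzero Laplacian over these symmetries gives a nonzero multiple of $|x|_2^2$. No such form can lie in that space, so excitation holds wherever the Laplacian is nonzero. □

**Raising the moment order.** Equal, median-dual, and Voronoi volumes are the measures of cells that tile space and lie within a bounded distance of their vertices. Restrict $\mu$ to a block of side $M$, rescale to the unit cube, and divide by $M^d$. The resulting measure $\mu_M$ integrates each fixed polynomial with error $O(1/M)$, uniformly over meshes.

Fix $k_*\ge1$. The Gram matrix of polynomials of degree below $k_*$ under $\mu_M$ is within $O(1/M)$ of the Lebesgue Gram matrix. For large $M$, there is therefore a unique polynomial $\vartheta=1+O(1/M)$ of degree below $k_*$ with

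$$\int\vartheta P\,d\mu_M=\int_{[0,1]^d}P\,dx\qquad(\deg P<k_*).$$

Multiply each volume by the value of $\vartheta$ at its rescaled vertex. The new volumes are positive and locally computed, and each block has deterministic moments below degree $k_*$. With blocks taken as the new cubes, the ensemble has moment order at least $k_*$.
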